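# A SHARP GROWTH CONDITION FOR THE OPTIMALITY OF THE JEFFREYS PRIOR, AND THE LIMITS OF UNBOUNDED $f$-DIVERGENCE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Résumé.** Soit $f$ convexe, avec $f(x)\sim\alpha x^\beta$ en $0$, $\alpha>0$ et $-1<\beta<0$. Nous montrons que le prior de Jeffreys est le prior de référence de tous les modèles réguliers compacts de dimension $d$ si et seulement si $f(x)=o(x(\log x)^{d|\beta|/2})$ à l'infini. Au seuil critique, le prior de référence peut avoir des atomes. Nous caractérisons aussi les $f$-divergences non bornées dont l'information renormalisée a une limite non dégénérée dans les modèles gaussiens de position.

**Mots-clés.** Prior de référence, $f$-divergence, variation régulière, théorème taubérien

**Abstract.** Let $f$ be convex, with $f(x)\sim\alpha x^\beta$ at $0$, $\alpha>0$ and $-1<\beta<0$. The Jeffreys prior is known to maximize the $f$-divergence mutual information asymptotically when $f(x)=O(x)$ at infinity. We prove that it does so in all regular models with a compact $d$-dimensional parameter set if and only if $f(x)=o(x(\log x)^{d|\beta|/2})$. At the critical growth an interaction energy enters the limit, and the reference prior can have atoms or break the symmetry of the model. We then characterize the unbounded $f$-divergences whose information, after a common centering and scaling, has a non-degenerate limit in normal location models, and we compute their limit in every regular model. Throughout, priors are fixed as the sample size grows.

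**Keywords.** Reference prior, $f$-divergence, regular variation, Tauberian theorem

## 1 Introduction

A reference prior maximizes, in the limit of a large sample, the information that the data carry about the parameter (Bernardo, 1979; Berger et al., 2009). For Shannon's information in a regular model, it is the Jeffreys prior (Clarke and Barron, 1994).

Other divergences often give the same answer. Ghosh et al. (2011) studied power divergences, and Liu et al. (2014) gave sufficient conditions for further ones. The chi-squared divergence is degenerate and needs a second-order analysis (Clarke and Sun, 1997). Van Biesbroeck et al. (2023) read the information as a sensitivity index in the sense of Da Veiga (2015), and stated a theorem in terms of the two ends of the generator $f$. If $\beta<0$,

$$f(x)\underset{x\to0}{\sim}\alpha x^\beta\qquad\text{and}\qquad f(x)\underset{x\to\infty}{=}O(x),$$

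then, under their regularity conditions, the information in $k$ observations satisfies

$$\lim_{k\to\infty}k^{d\beta/2}I_f(\pi|k)=\alpha C_\beta\int_\Theta\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}d\theta,\tag{1}$$

where $\mathcal I$ is the Fisher information and $C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}$. For convex $f$ and $-1<\beta<0$, the Jeffreys prior maximizes this limit. Van Biesbroeck (2023) treated $0<\beta<1$ under the same condition at infinity. To our knowledge, no converse to these results is available.

In this paper we determine how far the two conditions can be relaxed for convex $f$. The first is necessary for (1). The second can be relaxed to $f(x)=o(x(\log x)^{d|\beta|/2})$ and no further: otherwise, for $-1<\beta<0$, the Jeffreys prior loses its optimality already in a coin-tossing model. We also find the criterion at the critical growth. It is the sum of (1) and of an energy built on the Kullback-Leibler divergence. A Tauberian theorem shows that, for unbounded divergences, such sums and their logarithmic versions are the only non-degenerate limits under a normalization independent of the model.

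Section 2 sets the framework and Section 3 recalls two facts on regular variation. Section 4 splits the information into two terms. The results are stated in Section 5 and proved in Section 6, using a lemma established in Section 7. Section 8 concludes.

## 2 Bayesian framework and notations

The parameter set $\Theta\subset\mathbb R^d$ is always a finite union of compact convex sets with non-empty interiors. Given $T=\theta$, the observations $\mathbf Y=(Y_1,\dots,Y_k)$ are independent, with law $\mathbb P_\theta$ and density $\ell(\cdot|\theta)$ w.r.t. a measure $\mu$. We call the model *regular* if the following holds.

**Assumption 1.** The densities $\ell(y|\theta)$ are positive and $C^2$ in $\theta$ on a convex open set $O\supset\Theta$. The function

$$M(y)=\sup_{\theta\in O}\big(\|\nabla_\theta\log\ell(y|\theta)\|+\|\nabla^2_\theta\log\ell(y|\theta)\|\big)$$

satisfies $\sup_{\theta\in O}\mathbb E_\theta M^q<\infty$ for all $q>0$. On $\Theta$, the map $\theta\mapsto\mathbb P_\theta$ is injective and $\mathcal I(\theta)$ is positive definite.

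Unlike Van Biesbroeck et al. (2023), we need neither log-concavity nor exponential moments, but our envelope $M$ is global. The assumption gives the usual score identities, as well as the continuity of $\mathcal I$ and of $K(\theta,\theta')=KL(\mathbb P_\theta\|\mathbb P_{\theta'})$.

A prior $\pi$ is any probability measure on $\Theta$, and $\pi(\theta)$ denotes the density of its absolutely continuous part. The class $\mathcal P$ consists of the absolutely continuous priors with a positive continuous density. It contains the Jeffreys prior $J\propto|\mathcal I|^{1/2}$.

Write $\ell_k$ for the likelihood of the sample and $p_\pi=\int\ell_k(\cdot|\theta)d\pi(\theta)$. For a convex $f:(0,\infty)\to\mathbb R$, set

$$I_f(\pi|k)=\int_\Theta\int f\Big(\frac{p_\pi(\mathbf y)}{\ell_k(\mathbf y|\theta)}\Big)\ell_k(\mathbf y|\theta)\,d\mu^{\otimes k}(\mathbf y)\,d\pi(\theta).$$

All generators below are convex. We do not ask $f(1/x)$ to be concave.

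**Definition 1.** A prior $\pi^*$ is a reference prior over a class, at the scale $a_k$, if $\liminf_k\,(I_f(\pi^*|k)-I_f(\pi|k))/a_k\ge0$ for every $\pi$ in the class.

The letters $c,C$ denote positive constants that may change from line to line.

## 3 Regular variation, a brief review

A measurable function $a>0$ on $[1,\infty)$ is regularly varying with index $\gamma$ if $a(ut)/a(t)\to u^\gamma$ as $t\to\infty$, for every $u>0$. We always modify $a$ on a bounded interval so that $a$ and $1/a$ are locally bounded. We use two facts from Bingham et al. (1987, Theorems 1.4.1 and 1.5.6).

First, if $a(ut)/a(t)$ has a finite positive limit for all $u$ in an interval, then $a$ is regularly varying. Second, Potter's bound holds: for every $\varepsilon>0$,

$$a(ut)\le C_\varepsilon\,a(t)\max(u^{\gamma+\varepsilon},u^{\gamma-\varepsilon})\qquad(t\ge1,\ ut\ge1).\tag{2}$$

We put $\psi_\gamma(u)=(u^\gamma-1)/\gamma$ for $\gamma>0$, and $\psi_0=\log$.

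## 4 A decomposition of the mutual information

Subtracting an affine function from $f$ changes $I_f$ by a constant. We therefore subtract a supporting line at $1$ and assume $f\ge f(1)=0$. Define

$$g(t)=f(t^{-d/2})\mathbf 1_{t\ge1},\qquad h(t)=e^{-t}f(e^t)\qquad(t\ge0).$$

As is classical (see Liese and Vajda, 2006), $f$ is a mixture of hinge functions. There are locally finite measures $m_0$ on $[1,\infty)$ and $m_\infty$ on $[0,\infty)$ such that

$$f(x)=\int(1-u^{d/2}x)_+\,dm_0(u)+\int(x-e^u)_+\,dm_\infty(u).$$

Consequently,

$$g(t)=\int\big(1-(u/t)^{d/2}\big)_+dm_0(u),\qquad h(t)=\int(1-e^{u-t})_+\,dm_\infty(u).\tag{3}$$

Both functions are continuous and non-decreasing. The divergence is *unbounded* if $g(\infty)+h(\infty)=\infty$, that is, if $m=m_0+m_\infty$ has infinite mass.

Let $T\sim\pi$ generate $\mathbf Y$, and let $T'\sim\pi$ be independent of $(T,\mathbf Y)$. Put

$$R_k(\theta)=\frac{\ell_k(\mathbf Y|\theta)}{p_\pi(\mathbf Y)},\qquad U_k=\frac{R_k(T)^{2/d}}k,\qquad V_k=\frac{(-\log R_k(T'))_+}k .$$

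Splitting the integral that defines $I_f$ according to the sign of $\ell_k-p_\pi$ gives

$$I_f(\pi|k)=\mathbb E\,g(kU_k)+\mathbb E\,h(kV_k).\tag{4}$$

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $X\sim\varphi$ be independent of $T$. By Lemma 1 in Section 7, $U_k$ and $V_k$ converge in distribution to

$$U=\Big(\frac{|\mathcal I(T)|^{1/2}\varphi(X)}{\pi(T)}\Big)^{2/d}\qquad\text{and}\qquad V=K(T,T'),$$

with the convention $U=0$ on the singular part of $\pi$. The first term of (4) is the one given by Laplace's method. The second comes from parameters far from the true one, and it is bounded when $f(x)=O(x)$.

## 5 Main results

**Theorem 1.** *Assume $f(x)\sim\alpha x^\beta$ at $0$, with $\alpha>0$ and $-1<\beta<0$. Put $\gamma=-d\beta/2$. The following are equivalent.*

1. *$f(x)=o(x(\log x)^\gamma)$ at infinity.*
2. *The limit (1) holds for all regular models of dimension $d$ and all $\pi\in\mathcal P$.*
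3. *In all regular models of dimension $d$, $J$ is a reference prior over $\mathcal P$ at the scale $k^\gamma$.*

*When 1 fails, 3 fails in a model of $d$ independent Bernoulli variables that depends only on $d$ and $\beta$.*

The threshold depends on the dimension. For instance, $f(x)=x^{-1/2}+x\log x$ leads to the Jeffreys prior in all regular models exactly when $d\ge5$.

**Theorem 2.** *In the setting of Theorem 1, assume $f(x)/(x(\log x)^\gamma)\to\lambda\in[0,\infty)$ at infinity. For every regular model and every prior $\pi$, possibly singular, $k^{-\gamma}I_f(\pi|k)$ converges to*

$$\Phi(\pi)=\alpha C_\beta\int_\Theta\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}d\theta+\lambda\iint K(\theta,\theta')^\gamma d\pi(\theta)d\pi(\theta').\tag{5}$$

*The maximum of $\Phi$ is attained. Given a maximizer $\pi^*$, let*

$$W(\theta)=\lambda\int\big(K(\theta,\theta')^\gamma+K(\theta',\theta)^\gamma\big)d\pi^*(\theta').$$

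*There is $\kappa\ge\max W$ such that the singular part of $\pi^*$ is carried by $\{W=\kappa\}$, and*

$$\pi^*(\theta)=|\mathcal I(\theta)|^{1/2}\Big(\frac{\kappa-W(\theta)}{\alpha C_\beta(1+\beta)}\Big)^{1/\beta}\quad\text{a.e.}$$

The energy in (5) has an elementary precedent. For $f(x)=(x-1)\log x$, $I_f$ is the sum of Shannon's information and the lautum information of Palomar and Verdú (2008), and it equals $k\iint K\,d\pi\,d\pi$.

The next theorem assumes no expansion of $f$ at either end.

**Theorem 3.** *Assume that the divergence is unbounded. The following are equivalent.*

1. *There are $a_k>0$ and $b_k$, independent of $\Theta$, such that in the model $\mathcal N(\theta,\mathrm{Id})$ the quantity $(I_f(J|k)-b_k)/a_k$ has a finite limit for every $\Theta\subset\mathbb R^d$, and this limit is not the same for all $\Theta$.*
2. *There are a regularly varying function $a$ of index $\gamma\ge0$, and constants $A_0,A_\infty\ge0$ not both zero, such that for all $u>0$*

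$$\lim_{t\to\infty}\frac{g(ut)-g(t)}{a(t)}=A_0\psi_\gamma(u),\qquad\lim_{t\to\infty}\frac{h(ut)-h(t)}{a(t)}=A_\infty\psi_\gamma(u).\tag{6}$$

*One can then take $a(k)\sim a_k$, and for every regular model of dimension $d$ and every $\pi\in\mathcal P$,*

$$\frac{I_f(\pi|k)-g(k)-h(k)}{a(k)}\longrightarrow L(\pi)=A_0\,\mathbb E\psi_\gamma(U)+A_\infty\,\mathbb E\psi_\gamma(V).\tag{7}$$

*Moreover, $J$ is the unique maximizer of $L$ over $\mathcal P$ in all these models if and only if $A_\infty=0$ and $\gamma<d/2$.*

For $\gamma>0$, $L$ has the form (5) with $\beta=-2\gamma/d$, up to an additive constant. For $\gamma=0$, it is $-\frac2dA_0\,KL(\pi\|J)+A_\infty\iint\log K\,d\pi\,d\pi$, again up to a constant.

Theorem 3 also shows that the condition at $0$ is necessary. Suppose that (1) holds in all regular models, for some $\alpha>0$ and $\beta<0$. Then assertion 1 holds with $a_k=k^{-d\beta/2}$, and the limit depends only on the volume of $\Theta$. Comparison with (7) gives $A_\infty=0$ and $A_0=\alpha\gamma$. Summing (6) over dyadic scales gives $g(t)\sim\alpha t^\gamma$, that is, $f(x)\sim\alpha x^\beta$.

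The new reference priors can be far from $J$, even when $J$ is uniform.

**Proposition 1.** *Consider the model $\mathcal N(\theta,\mathrm{Id})$.*

*(a) Let $d\ge3$, let $\Theta$ be a regular simplex inscribed in the unit sphere, and let $f(x)=x^{-2/d}+\lambda x\log x$. Put*

$$c_d=(1-2/d)C_{-2/d},\qquad\lambda_c=c_d\Big(\int_\Theta(1-\|\theta\|^2)^{-d/2}d\theta\Big)^{2/d}<\infty.$$

*For $\lambda>\lambda_c$, $\Phi$ has a unique maximizer. Its density is $(c_d/\lambda)^{d/2}(1-\|\theta\|^2)^{-d/2}$, and the remaining mass $1-(\lambda_c/\lambda)^{d/2}$ is shared equally by the vertices.*

*(b) In Theorem 2, let $\Theta$ be the unit ball and $1<\gamma<d/2$. For large $\lambda$, no maximizer of $\Phi$ is rotation invariant.*

*(c) Let $d=2$, let $\Theta$ be the unit disc, and let $f(x)=-\log x+\lambda\int_0^x\log\log(e+t)\,dt$ with $\lambda\ge0$. The unique reference prior over $\mathcal P$ at the scale $1$ is proportional to $(1+\lambda-\lambda\|\theta\|^2)^{-2}$.*

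Related variational phenomena are known outside statistics. Carrillo et al. (2022) found Dirac masses in minimizers of free energies with fast diffusion. The two-point extremals behind (b) go back to Björck (1956). The density in (c) is a classical solution of the mean field equation for point vortices (Caglioti et al., 1992).

## 6 Proofs of the main results

### 6.1 Proof of Theorem 1

For each $\varepsilon>0$ we have $|g(t)-\alpha t^\gamma|\le\varepsilon t^\gamma+C_\varepsilon$. Since $\gamma<d/2$, Lemma 1 makes $U_k^\gamma$ and $V_k^\gamma$ uniformly integrable. Thus, for every prior,

$$k^{-\gamma}\mathbb E\,g(kU_k)\to\alpha\mathbb EU^\gamma=\alpha C_\beta\int_\Theta\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}d\theta.\tag{8}$$

In the same way,

$$h(t)/t^\gamma\to\lambda<\infty\quad\Longrightarrow\quad k^{-\gamma}\mathbb E\,h(kV_k)\to\lambda\mathbb EV^\gamma.\tag{9}$$

With (4), this shows that 1 implies 2. Jensen's inequality shows that 2 implies 3. Suppose now that 1 fails, so that $\limsup h(t)/t^\gamma>0$. The function $h$ may oscillate and may grow arbitrarily fast.

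**The model.** Let $Y\in\{0,1\}^d$ have independent coordinates with means $\theta_1,\dots,\theta_d$. Take

$$\Theta=[e^{-N},1-e^{-N}]\times[1/3,2/3]^{d-1},\qquad v_0=0.8N,$$

where $N$ is large, depending only on $d$ and $\beta$. All informations are finite in this model. The first marginal of $J$ is a truncated arcsine law.

Choose $\nu_+\in\mathcal P$ with $\nu_+(\theta_1\le2e^{-N})\ge1/2$. Choose a continuous probability density $\nu_-$ that vanishes unless $1/3<\theta_1<2/3$. For small $\varepsilon>0$,

$$\pi=J+\varepsilon(\nu_+-\nu_-)\in\mathcal P.$$

If $\theta_1\ge0.9$ and $\theta_1'\le2e^{-N}$, then $K(\theta,\theta')\ge0.9(N-\log2)-\log2\ge v_0$. The arcsine law gives mass more than $1/5$ to $[0.9,1]$. Also, $K(\theta,\theta')\le-\sum_j\log(\theta_j'(1-\theta_j'))$. Hence, for large $N$,

$$(J\otimes\nu_+)(K\ge v_0)\ge\frac1{10},\qquad\iint K\,d(J\otimes\nu_-+\nu_-\otimes J)\le C_0,\tag{10}$$

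where $C_0$ depends only on $d$. We also require

$$\tfrac34N+d\log3\le v_0,\qquad6(\sqrt N/v_0)^\gamma+C_0/\sqrt N\le\tfrac1{20}.\tag{11}$$

**The sample sizes.** Put $\omega(k)=h(kv_0)/k^\gamma$. By monotonicity of $h$, $\limsup\omega>0$. There are integers $k_n\to\infty$ and $c_0>0$ such that $\omega(k_n)\ge c_0$, and $\omega(j)\le2\omega(k_n)$ for $\sqrt{k_n}\le j\le k_n$. Indeed, take a sequence that realizes the upper limit if it is finite, and successive records of $\omega$ otherwise.

Define

$$H_n(v)=\frac{h(k_n\min(v,v_0))}{h(k_nv_0)}\in[0,1].$$

The choice $j=\lceil k_n\sqrt N/v_0\rceil$ gives $H_n(\sqrt N)\le3(\sqrt N/v_0)^\gamma$ for large $n$. For $k=k_n$,

$$h(kv)=h(kv_0)H_n(v)+\big(h(kv)-h(kv_0)\big)_+.\tag{12}$$

We compare, under $\pi$ and under $J$, the expectations of these two terms at $v=V_k$.

**The unbounded term.** Under $J$, its expectation is

$$\sum_{\mathbf y}\int_\Theta\Big(h\Big(\log_+\frac{p_J(\mathbf y)}{\ell_k(\mathbf y|\theta)}\Big)-h(kv_0)\Big)_+p_J(\mathbf y)J(\theta)\,d\theta.\tag{13}$$

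As $p_J\le1$, the integrand vanishes unless $\ell_k(\mathbf y|\theta)<e^{-kv_0}$. Let $\bar y$ be the empirical mean of the first coordinate. We have

$$-\tfrac1k\log\ell_k(\mathbf y|\theta)\le\max(\bar y,1-\bar y)\log\frac1{\min(\theta_1,1-\theta_1)}+d\log3.$$

By (11), the integrand therefore vanishes unless both $\theta_1$ and $\bar y$ lie outside $[1/4,3/4]$. In that region $\pi(\theta)\ge J(\theta)$.

If $\bar y<1/4$, the likelihood at any $\theta_1\ge1/3$ is at most $e^{-ck}$ times its value at any $\theta_1\in[0.25,0.3]$, the other coordinates being fixed. Since $\nu_-$ is bounded above and $\nu_+$ is bounded below, $p_{\nu_-}(\mathbf y)\le p_{\nu_+}(\mathbf y)$ for large $k$, uniformly in such $\mathbf y$. The case $\bar y>3/4$ is symmetric. So $p_\pi\ge p_J$ in the region as well, and replacing $J$ by $\pi$ does not decrease (13).

**The bounded term.** The function $K$ is analytic and non-constant, so $V$ has no atoms. The distribution functions of $V_k$ thus converge uniformly. Since $H_n$ is monotone with values in $[0,1]$, we get $\mathbb EH_n(V_{k_n})=\mathbb EH_n(V)+o(1)$ under both priors. By (10), (11) and Markov's inequality,

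$$\iint H_n(K)\,d(\pi\otimes\pi-J\otimes J)\ge\varepsilon\Big(\frac1{10}-2H_n(\sqrt N)-\frac{C_0}{\sqrt N}\Big)-2\varepsilon^2\ge\frac\varepsilon{20}-2\varepsilon^2.$$

Finally, the limit in (8) is smooth in $\varepsilon$, with zero derivative at $\varepsilon=0$. Combining this with (4) and (12), we obtain for small $\varepsilon$

$$\liminf_n k_n^{-\gamma}\big(I_f(\pi|k_n)-I_f(J|k_n)\big)\ge c_0\Big(\frac\varepsilon{20}-2\varepsilon^2\Big)-C\varepsilon^2>0.$$

Hence 3 fails. ∎

### 6.2 Proof of Theorem 2

The convergence follows from (4), (8) and (9).

The second term of $\Phi$ is weakly continuous. The first is a positive multiple of $1-D(\pi\|J)$, where $D$ is the Csiszár divergence with convex generator $1+(1+\beta)(z-1)-z^{1+\beta}$. Such divergences are weakly lower semicontinuous (Ambrosio et al., 2000, Theorem 2.34). Since $\Theta$ is compact, a maximizer $\pi^*$ exists.

Put

$$\xi(\theta)=\alpha C_\beta(1+\beta)\pi^*(\theta)^\beta|\mathcal I(\theta)|^{-\beta/2}\in(0,\infty],\qquad\kappa=\int\xi(\theta)\pi^*(\theta)d\theta+\int W\,d\pi^*,$$

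with $\infty\cdot0=0$. Let $\nu$ be uniform on a subset of $\Theta$ of positive measure. By monotone convergence of the concave difference quotients, the right derivative of $\Phi((1-\varepsilon)\pi^*+\varepsilon\nu)$ at $0$ is $\int(\xi+W)d\nu-\kappa$. It is non-positive, so $\xi+W\le\kappa$ a.e.

It follows that $\pi^*(\theta)>0$ a.e., and that $W\le\kappa$ everywhere by continuity. The definition of $\kappa$ now forces $\xi+W=\kappa$ a.e., and $W=\kappa$ on the singular part. ∎

### 6.3 Proof of Theorem 3

**Step 1: passing to the limit.** Suppose that $a$ is regularly varying with index $\gamma\ge0$, and that

$$g(2t)-g(t)+h(2t)-h(t)\le Ca(t)\qquad(t\ge1).\tag{14}$$

Put $g_t(u)=(g(tu)-g(t))/a(t)$, and define $h_t$ likewise. Summing (14) over dyadic scales and using (2) gives, for every $\varepsilon>0$,

$$|g_t(u)|+|h_t(u)|\le C_\varepsilon\big(u^{\gamma+\varepsilon}+\max(u,1/t)^{-\varepsilon}\big)\qquad(t\ge1,\ u\ge0).\tag{15}$$

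For $u<1/t$ we have also used $h(1)\le C_\varepsilon t^\varepsilon a(t)$.

Let $t_n\to\infty$ be such that $g_{t_n}\to g_\infty$ and $h_{t_n}\to h_\infty$ pointwise on $(0,\infty)$. By monotonicity, $g_{t_n}(u_n)\to g_\infty(u)$ whenever $u_n$ tends to a continuity point $u$ of $g_\infty$, and similarly for $h$. Let $\pi\in\mathcal P$, and suppose that $U$ and $V$ are a.s. continuity points of $g_\infty$ and $h_\infty$ respectively. Lemma 1 and (15) give convergence in distribution and uniform integrability. Hence

$$\frac{I_f(\pi|\lfloor t_n\rfloor)-g(t_n)-h(t_n)}{a(t_n)}\to\mathbb Eg_\infty(U)+\mathbb Eh_\infty(V).\tag{16}$$

Assertion 2 implies (14), hence (7). It also implies assertion 1: in the normal model, dilating $\Theta$ by $\sqrt r$ multiplies $U$ and $V$ by $r$, which changes $L(J)$.

From now on we assume assertion 1, and we write $\Lambda(\Theta)$ for the limit in it.

**Step 2: the scale is regularly varying.** We adapt the convergence of types argument of extreme value theory. Let $F_\Theta(t)$ be the information of the uniform prior for one observation from $\mathcal N(\theta,\mathrm{Id}/t)$. By sufficiency, $F_\Theta(k)=I_f(J|k)$. By data processing, $F_\Theta$ is non-decreasing. Moreover $F_\Theta(rt)=F_{\sqrt r\Theta}(t)$, so

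$$(F_\Theta(rk)-b_k)/a_k\to\Lambda(\sqrt r\,\Theta)\qquad(r>0).\tag{17}$$

Choose $\Theta_1,\Theta_2$ with $\Lambda(\Theta_1)>\Lambda(\Theta_2)$, and put

$$a(t)=\frac{F_{\Theta_1}(t)-F_{\Theta_2}(t)}{\Lambda(\Theta_1)-\Lambda(\Theta_2)}.$$

Then $a(rk)/a_k$ has a finite limit $\rho(r)$, and $\rho(1)=1$. For rational $r$, we get $a_{rk}/a_k\to\rho(r)$ along the $k$ for which $rk$ is an integer. Thus $\rho(r)>0$, $\rho(r)\rho(1/r)=1$, and for all $\Theta,\Theta'$,

$$\Lambda(\sqrt r\,\Theta)-\Lambda(\sqrt r\,\Theta')=\rho(r)\big(\Lambda(\Theta)-\Lambda(\Theta')\big).\tag{18}$$

Suppose that the monotone function $s\mapsto\Lambda(\sqrt s\,\Theta)$ has a jump at $s_0$. By (18), for every rational $r\in(1,2)$ it has a jump at least as large at $rs_0$ or at $s_0/r$. This is impossible for a finite monotone function. So the function is continuous, and (17) holds locally uniformly in $r$.

Therefore $a(t)\sim a_{\lfloor t\rfloor}$ and $a(rt)/a(t)\to\rho(r)$, with $\rho$ continuous. By Section 3, $a$ is regularly varying with some index $\gamma\in\mathbb R$. By continuity, (18) holds for all $r>0$, with $\rho(r)=r^\gamma$.

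**Step 3: proof of (14).** Fix one $\Theta$. By (3) and (4), $F_\Theta(k)=\int P_k\,dm_0+\int Q_k\,dm_\infty$, where

$$P_k(u)=\mathbb E\Big(1-\Big(\frac u{kU_k}\Big)^{d/2}\Big)_+,\qquad Q_k(u)=\mathbb E(1-e^{u-kV_k})_+.$$

Each of these is the information associated with a hinge generator, so it is non-decreasing in $k$.

The limits $U,V$ take values in $(0,\infty)$. We can therefore choose a large $x$, and then a large integer $n$, such that for all large $k$ and all $u\in[xk,4xk]$,

$$P_k(u),Q_k(u)\le\tfrac14,\qquad P_{nk}(u),Q_{nk}(u)\ge\tfrac34.$$

Hence $\frac12m([xk,4xk])\le F_\Theta(nk)-F_\Theta(k)\le Ca_k$. This gives $m([t,2t])\le Ca(t)$ for $t\ge1$. Since $m$ has infinite mass, $\sum_ja(2^j)=\infty$, and so $\gamma\ge0$.

By (3),

$$g(2t)-g(t)\le\int_{u\le2t}(u/t)^{d/2}dm(u),\qquad h(2t)-h(t)\le m([t/2,2t])+e^{-t/2}m([0,t/2]).$$

A dyadic decomposition and (2) bound both right-hand sides by $Ca(t)$.

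**Step 4: identification of the limits.** By (15) and Helly's theorem, any sequence $t_n\to\infty$ has a subsequence along which $g_{t_n}$ and $h_{t_n}$ converge pointwise. The limits $g_\infty,h_\infty$ are non-decreasing and vanish at $1$.

In the normal model, $U=(\mathrm{vol}(\Theta)\varphi(X))^{2/d}$ and $V=\|T-T'\|^2/2$ have no atoms. So (16) gives

$$\Lambda(\Theta)=b+G(\mathrm{vol}(\Theta)^{2/d})+\mathbb Eh_\infty(V),\qquad G(v)=\mathbb Eg_\infty(v\varphi(X)^{2/d}),\tag{19}$$

where $b$ does not depend on $\Theta$.

Let $\Theta_{x,\varepsilon}$ be the union of two balls of radius $\varepsilon$ whose centers are $\sqrt{2x}$ apart. For small $\varepsilon$, changing $x$ affects neither the volume nor the contribution of the pairs $(T,T')$ that lie in the same ball. Thus, at continuity points $x,x'$ of $h_\infty$,

$$h_\infty(x)-h_\infty(x')=2\lim_{\varepsilon\to0}\big(\Lambda(\Theta_{x,\varepsilon})-\Lambda(\Theta_{x',\varepsilon})\big).$$

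By (18), the measure $x^{-\gamma}dh_\infty(x)$ is invariant under dilations. It is therefore a multiple of $dx/x$. So $h_\infty=A_\infty\psi_\gamma$, where $A_\infty\ge0$ is determined by $\Lambda$.

Now (18) and (19) give $G(rv)-G(rv')=r^\gamma(G(v)-G(v'))$. Hence $G=A\psi_\gamma+\text{const}$, where $A\ge0$ is determined by $\Lambda$. Put $A_0=A/\mathbb E\varphi(X)^{2\gamma/d}$. For a suitable constant $b'$, the function

$$w(z)=(g_\infty-A_0\psi_\gamma)(e^{2z/d})-b'$$

satisfies $\mathbb Ew(z-\|X\|^2/2)=0$ for all real $z$. By (15), $w(z)=O(e^{|z|/2})$ as $z\to-\infty$.

The variable $\|X\|^2/2$ has the Gamma law of shape $d/2$. Convolving once more with this law yields

$$\int_{-\infty}^z(z-s)^{d-1}e^sw(s)\,ds=0\qquad(z\in\mathbb R).$$

Differentiating $d$ times gives $w=0$ a.e. Since $g_\infty$ is monotone and vanishes at $1$, we get $g_\infty=A_0\psi_\gamma$. All subsequential limits coincide, which proves (6).

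**Step 5: optimality of $J$.** Suppose $A_\infty=0$. If $\gamma=0$, then $L$ is an increasing affine function of $-KL(\pi\|J)$. If $\gamma>0$, it is an increasing affine function of $\int(J/\pi)^{2\gamma/d}d\pi$. By Jensen's inequality, $J$ is the unique maximizer exactly when $\gamma<d/2$.

Suppose $A_\infty>0$, and take the normal model on the unit ball. The function $W_0(\theta)=\int\psi_\gamma(\|\theta-\theta'\|^2/2)\,dJ(\theta')$ is continuous. It is not constant: for $\theta\ne0$ and $T'\sim J$, the variable $\|\theta-T'\|$ is strictly stochastically larger than $\|T'\|$. Along $\pi=(1+\varepsilon(W_0-\int W_0\,dJ))J$, the derivative of $L$ at $\varepsilon=0$ is $2A_\infty\mathrm{Var}_J(W_0)>0$. So $J$ is not a maximizer. ∎

### 6.4 Proof of Proposition 1

(a) Here $\gamma=1$ and $\mathbb EV=\mathbb E\|T\|^2-\|\mathbb ET\|^2$. Hence

$$\Phi(\pi)=\lambda+C_{-2/d}\int\pi(\theta)^{1-2/d}d\theta-\lambda\int(1-\|\theta\|^2)\,d\pi(\theta)-\lambda\|\mathbb ET\|^2.$$

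On the simplex, $1-\|\theta\|^2$ is at least a constant times the distance to the nearest vertex, so $\lambda_c<\infty$.

The stated density is the unique pointwise maximizer of $z\mapsto C_{-2/d}z^{1-2/d}-\lambda(1-\|\theta\|^2)z$. It has mass $(\lambda_c/\lambda)^{d/2}$ and barycenter $0$. The singular part contributes a non-positive amount to the second integral term, which is zero only if it sits on the vertices. The last term then vanishes only if the vertices have equal masses. The stated prior is the only one that meets these three conditions.

(b) On the unit ball,

$$\mathbb E\|T-T'\|^{2\gamma}\le4^{\gamma-1}\mathbb E\|T-T'\|^2\le2\cdot4^{\gamma-1}.$$

Two antipodal atoms of mass $1/2$ give equality. Equality requires $\|T\|=1$ and $\|T-T'\|\in\{0,2\}$ a.s., which no rotation invariant prior satisfies since $d\ge3$. These priors form a weakly compact set, so they miss the maximum by a fixed amount. The first term of $\Phi$ is bounded, and the claim follows for large $\lambda$.

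(c) Condition (6) holds with $a=1$, $\gamma=0$, $A_0=1$ and $A_\infty=\lambda$. Up to a constant,

$$L(\pi)=-\int\pi\log\pi+2\lambda\iint\log\|\theta-\theta'\|\,d\pi\,d\pi.$$

Let $\pi^*$ be the stated prior. It gives the disc of radius $r$ the mass $q(r)=r^2/(1+\lambda-\lambda r^2)$. By Newton's theorem, the radial derivative of $\int\log\|\theta-\theta'\|\,d\pi^*(\theta')$ is $q(r)/r$. That of $\log\pi^*$ is $4\lambda q(r)/r$. So $\log\pi^*$ equals $4\lambda$ times this potential, plus a constant. It follows that

$$L(\pi^*)-L(\pi)=KL(\pi\|\pi^*)-2\lambda\iint\log\|\theta-\theta'\|\,d(\pi-\pi^*)\,d(\pi-\pi^*).$$

The double integral is non-positive for a compactly supported signed measure with zero mass and bounded density (Saff and Totik, 1997, Lemma I.1.8). Hence $\pi^*$ is the unique maximizer. ∎

## 7 A technical lemma

For $\pi\in\mathcal P$, the convergence of $U_k$ below is the expansion of Clarke and Barron (1990), and the bound on its positive moments is the analogue of Lemma 1 of Van Biesbroeck et al. (2023). We give a full proof under Assumption 1.

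**Lemma 1.** *Consider a regular model and any prior $\pi$.*

*(a) The sequences $\mathbb EU_k^{d/2}$ and $\mathbb EV_k^q$, for each $q>0$, are bounded.*

*(b) $U_k\to U$ and $V_k\to V$ in distribution.*

*(c) If $\pi\in\mathcal P$, the sequences $\mathbb EU_k^q$, for each $q>0$, $\mathbb EU_k^{-d/4}$ and $\mathbb E\max(V_k,1/k)^{-d/8}$ are bounded.*

*Proof.* Write

$$\Delta(\theta)=\log\frac{\ell_k(\mathbf Y|\theta)}{\ell_k(\mathbf Y|T)},\qquad S_k=\frac{\nabla\Delta(T)}{\sqrt k},\qquad\bar M_k=\frac1k\sum_{i=1}^kM(Y_i),$$

and $Z_k=1+\|S_k\|+\bar M_k^{1/2}$. By the Marcinkiewicz-Zygmund inequality, each moment of $Z_k$ given $T=\theta$ is bounded uniformly in $k$ and $\theta$. Taylor's formula gives $\Delta\ge-2$ on the ball $B(T,k^{-1/2}/Z_k)$. Therefore

$$R_k(T)\le\frac{e^2}{\pi(B(T,k^{-1/2}/Z_k))}.\tag{20}$$

(a) Partitioning $\Theta$ into cells of diameter less than $r\le1$ shows that $\int\pi(B(\theta,r))^{-1}d\pi(\theta)\le Cr^{-d}$. By (20),

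$$\mathbb ER_k(T)\le Ck^{d/2}\sum_{j\ge0}2^{jd}\sup_\theta\mathbb P(Z_k\ge2^j\,|\,T=\theta)\le Ck^{d/2}.$$

This is the bound on $U_k$. Since $p_\pi\le\sup_{\theta\in\Theta}\ell_k(\cdot|\theta)$, we also have $V_k\le\mathrm{diam}(\Theta)\bar M_k$.

(b) We have

$$kV_k=\big(-\Delta(T')-\log R_k(T)\big)_+.\tag{21}$$

Since $\mathbb ER_k(T)\le Ck^{d/2}$ and $\mathbb ER_k(T)^{-1}=1$, we get $k^{-1}\log R_k(T)\to0$ in probability. The law of large numbers then gives $V_k\to V$.

Let $\hat\theta_k$ maximize the likelihood over $\Theta$. Given $T$, it is consistent, by identifiability and the uniform law of large numbers. Taylor's formula then gives

$$0\le\Delta(\hat\theta_k)\le\sqrt k\,\|S_k\|\,\|\hat\theta_k-T\|-k(c-o_{\mathbb P}(1))\|\hat\theta_k-T\|^2.$$

So $\sqrt k(\hat\theta_k-T)$ is tight, given $T$ and hence unconditionally. A posterior draw $T''$ has the same joint law with $\mathbf Y$ as $T$, so $\sqrt k(T''-T)$ is tight too. The posterior mass $w_{k,D}$ of $B(T,D/\sqrt k)$ thus satisfies

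$$\lim_{D\to\infty}\limsup_k\mathbb E(1-w_{k,D})=0.$$

Put $\nu_k(E)=k^{d/2}\pi(T+E/\sqrt k)$. Bayes' formula reads

$$U_k^{d/2}=\frac{w_{k,D}}{\Gamma_{k,D}},\qquad\Gamma_{k,D}=\int_{\|u\|\le D}e^{\Delta(T+u/\sqrt k)}d\nu_k(u).$$

Uniformly on this ball, the exponent is $u^\top S_k-\frac12u^\top\mathcal I(T)u+o_{\mathbb P}(1)$. Given $T$, $S_k$ converges in distribution to $\mathcal I(T)^{1/2}X$.

We now apply the differentiation theorem for measures. Almost surely on the singular part of $\pi$, the $\nu_k$-mass of the ball tends to infinity, so $U_k\to0$ in probability there. Almost surely on the absolutely continuous part, $\nu_k\to\pi(T)\,du$ in total variation on the ball. There, as $k\to\infty$ and then $D\to\infty$, $\Gamma_{k,D}$ converges in distribution to

$$\pi(T)\int_{\mathbb R^d}e^{u^\top\mathcal I(T)^{1/2}X-\frac12u^\top\mathcal I(T)u}du=U^{-d/2}.$$

Since $|U_k^{d/2}-1/\Gamma_{k,D}|\le(1-w_{k,D})/\Gamma_{k,1}$ for $D\ge1$, this proves $U_k\to U$.

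(c) The shape of $\Theta$ and the positivity of $\pi$ give $\pi(B(\theta,r))\ge cr^d$ for $\theta\in\Theta$ and $r\le1$. By (20), $U_k\le CZ_k^2$. This bounds the positive moments, also conditionally on $T$.

Next, $\int(\sqrt{\ell(y|\theta)}-\sqrt{\ell(y|\theta')})^2d\mu(y)\ge c\|\theta-\theta'\|^2$ on $\Theta^2$. Near the diagonal this follows from Fatou's lemma and the positivity of $\mathcal I$. Elsewhere it follows from identifiability and compactness. Hence

$$\mathbb E[e^{\Delta(T')/2}\,|\,T,T']\le e^{-ck\|T-T'\|^2}.\tag{22}$$

As $e^{\Delta(T')}$ has conditional mean $1$, the Cauchy-Schwarz inequality gives a bound of the same form for $e^{3\Delta(T')/4}$.

Both $\mathbb ER_k(T)^{-1/2}$ and $\mathbb ER_k(T')^{1/2}$ equal $\iint\sqrt{\ell_kp_\pi}\,d\mu^{\otimes k}d\pi$. Hölder's inequality with exponents $3$ and $3/2$, applied given $(T,T')$, yields

$$\mathbb ER_k(T)^{-1/2}=\mathbb E\big[R_k(T)^{1/2}e^{\Delta(T')/2}\big]\le Ck^{d/4}\,\mathbb Ee^{-ck\|T-T'\|^2}\le Ck^{-d/4}.$$

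This bounds $\mathbb EU_k^{-d/4}$.

Finally, let $1/k\le u\le1$ and $v=k\sqrt u\ge\max(ku,\sqrt k)$. By (21), the event $V_k\le u$ implies $\log R_k(T)>v$ or $\Delta(T')\ge-2v$. Markov's inequality and (22) give

$$\mathbb P(V_k\le u)\le Ck^{d/2}e^{-v}+e^{-v}+\mathbb P\big(c\|T-T'\|^2\le2\sqrt u\big)\le Cu^{d/4}.$$

Integrating this bound proves the last claim. ∎

## 8 Conclusion and perspectives

For a convex generator with a singularity $\alpha x^\beta$, $-1<\beta<0$, the optimality of the Jeffreys prior in regular models ends at the growth $x(\log x)^{d|\beta|/2}$. At that growth, the criterion also rewards priors under which two independent draws are easy to tell apart. In the normal model with $\gamma=1$, the added term is $\lambda\operatorname{tr}\mathrm{Var}(\mathbb E[Y_1|T])$, an unnormalized Sobol' index. This gives a further link with sensitivity analysis.

Our results concern fixed priors on compact sets. Theorem 3 covers neither bounded divergences nor centerings that depend on the model, such as the one used in the second-order study of the chi-squared divergence. We also leave open whether, at the critical growth, exact maximizers of $I_f(\cdot|k)$ approach the maximizers of $\Phi$.

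## References

- Ambrosio, L., Fusco, N. and Pallara, D. (2000), *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.
- Berger, J. O., Bernardo, J. M. and Sun, D. (2009), 'The formal definition of reference priors', *The Annals of Statistics* **37**(2), 905–938.
- Bernardo, J. M. (1979), 'Reference posterior distributions for Bayesian inference', *Journal of the Royal Statistical Society. Series B* **41**(2), 113–147.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987), *Regular Variation*, Cambridge University Press.
- Björck, G. (1956), 'Distributions of positive mass, which maximize a certain generalized energy integral', *Arkiv för Matematik* **3**, 255–269.
- Caglioti, E., Lions, P.-L., Marchioro, C. and Pulvirenti, M. (1992), 'A special class of stationary flows for two-dimensional Euler equations: a statistical mechanics description', *Communications in Mathematical Physics* **143**, 501–525.
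- Carrillo, J. A., Delgadino, M. G., Frank, R. L. and Lewin, M. (2022), 'Fast diffusion leads to partial mass concentration in Keller–Segel type stationary solutions', *Mathematical Models and Methods in Applied Sciences* **32**(4), 831–850.
- Clarke, B. S. and Barron, A. R. (1990), 'Information-theoretic asymptotics of Bayes methods', *IEEE Transactions on Information Theory* **36**(3), 453–471.
- Clarke, B. S. and Barron, A. R. (1994), 'Jeffreys' prior is asymptotically least favorable under entropy risk', *Journal of Statistical Planning and Inference* **41**(1), 37–60.
- Clarke, B. and Sun, D. (1997), 'Reference priors under the chi-squared distance', *Sankhyā* **59**(2), 215–231.
- Da Veiga, S. (2015), 'Global sensitivity analysis with dependence measures', *Journal of Statistical Computation and Simulation* **85**(7), 1283–1305.
- Ghosh, M., Mergel, V. and Liu, R. (2011), 'A general divergence criterion for prior selection', *Annals of the Institute of Statistical Mathematics* **63**, 43–58.
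- Liese, F. and Vajda, I. (2006), 'On divergences and informations in statistics and information theory', *IEEE Transactions on Information Theory* **52**(10), 4394–4412.
- Liu, R., Chakrabarti, A., Samanta, T., Ghosh, J. K. and Ghosh, M. (2014), 'On divergence measures leading to Jeffreys and other reference priors', *Bayesian Analysis* **9**(2), 331–370.
- Palomar, D. P. and Verdú, S. (2008), 'Lautum information', *IEEE Transactions on Information Theory* **54**(3), 964–975.
- Saff, E. B. and Totik, V. (1997), *Logarithmic Potentials with External Fields*, Springer.
- Van Biesbroeck, A. (2023), 'Generalized mutual information and their reference priors under Csizar f-divergence'. arXiv:2310.10530.
- Van Biesbroeck, A., Gauchy, C., Garnier, J. and Feau, C. (2023), 'Connections between reference prior theory and global sensitivity analysis, an illustration with f-divergences'.
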